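\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\intr}{\mathop{\bf int}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ts}{\theta_\star}
\newcommand{\kavg}{\kappa_{\mathrm{avg}}}
\newcommand{\kunb}{\kappa_{\mathrm{unb}}}

\title{The Exact Cost of Adaptation\\ in Importance Sampling from an Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Boyd showed that adaptive importance sampling from an exponential family can achieve variance $V^\star/n+O(n^{-3/2})$, where $V^\star$ is the best per-sample variance in the family. Under the same hypothesis, we give a stochastic Newton method with constant storage whose variance is at most $V^\star/n+(\kappa+o(1))\log n/n^2$, with $\kappa$ explicit. When the optimal parameter is interior, an exactly unbiased correction lowers this constant without further samples. For integrands whose magnitude lies between two given envelopes, and under nondegeneracy conditions, we find the exact minimax coefficient of $\log n/n^2$, both among weighted averages and among all unbiased estimators.
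\end{abstract}

\section{Introduction}

Suppose we wish to estimate
\[
I=\E\phi(X)=\int u(x)\,dx,\qquad u=\phi f,
\]
where $X$ has density $f$ on $\reals^k$. We may draw samples from the members of an exponential family,
\[
f_\theta(x)=\exp\left(\theta^TT(x)-A(\theta)\right)h(x),\qquad \theta\in\Theta\subseteq\reals^p,
\]
where $A$ is the log normalizing constant. If $X\sim f_\theta$, then $u(X)/f_\theta(X)$ has mean $I$ and variance
\[
V(\theta)=\int\frac{u^2}{f_\theta}\,dx-I^2 .
\]
Let $V^\star$ be the minimum of $V$ over $\Theta$, attained at $\ts$. An adaptive method does not know $\ts$. It chooses $\theta_i$ from the past, draws $X_i\sim f_{\theta_i}$, and typically reports
\[
\hat I_n=\frac1n\sum_{i=1}^n w_i,\qquad w_i=\frac{u(X_i)}{f_{\theta_i}(X_i)} .
\]
We measure the cost of adaptation of an unbiased estimator $J$ based on $n$ samples by its \emph{excess}
\[
R_n(J)=n^2\,\var(J)-nV^\star .
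\]
The variables $w_i-I$ are martingale differences. Hence $\hat I_n$ is unbiased and
\begin{equation}\label{e-excess}
R_n(\hat I_n)=\sum_{i=1}^n\left(\E V(\theta_i)-V^\star\right).
\end{equation}

Ryu and Boyd \cite{ryu} observed that $V$ is convex and chose $\theta_i$ by stochastic gradient descent. Their hypothesis is
\begin{equation}\label{e-hyp}
\Theta\ \text{is nonempty, convex, and compact},\qquad
\Theta\subseteq\intr\Big\{\theta\;\Big|\;A(\theta)<\infty,\ \int \frac{u^4}{f_\theta^3}\,dx<\infty\Big\}.
\end{equation}
Their main theorem states that $R_n(\hat I_n)\le(D^2/2C+CG^2)\sqrt n$. Here $C$ scales the step size, $D$ is the diameter of $\Theta$, and $G^2$ is the largest second moment of the stochastic gradient over $\Theta$.

In this paper we determine the order of the excess and its best constant. Our first result is that, under \eqref{e-hyp} alone, a stochastic Newton method satisfies
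\begin{equation}\label{e-main}
\var(\hat I_n)\le\frac{V^\star}{n}+(\kappa+o(1))\frac{\log n}{n^2},
\qquad \kappa=\frac12\tr(H^{-1}\Sigma),
\end{equation}
with equality if $\ts$ is interior. Here $H=\nabla^2V(\ts)$, and $\Sigma$ is the covariance of the stochastic gradient at $\ts$. The method needs no problem constants, and $\kappa$ does not involve $C$, $D$, or $G$.

The second result is that averaging the $w_i$ is not the best use of the samples. Late samples can be used to revise the weights of early ones without creating any bias. For interior $\ts$, this strictly lowers the coefficient in \eqref{e-main} whenever it is positive.

The third result is a pair of matching lower bounds. Over the integrands with $\ell\le u^2\le r$, for given functions $\ell$ and $r$, the minimax excess is $(\kavg+o(1))\log n$ among weighted averages and $(\kunb+o(1))\log n$ among \emph{all} unbiased estimators. Both constants are explicit, and our two estimators attain them once a learned control variate is added to the gradient. This result requires interior optimal parameters and, for $\kunb$, that mixing members of the family is strictly worse than using the best member.

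\section{Curvature of the variance}\label{s-curv}

All integrals are over $\{h>0\}$, outside of which $u$ vanishes. We exclude the trivial case $u=0$ a.e. We also take the family to be minimal, so that $\nabla^2A\succ0$. This loses nothing: if $v^TT$ is a.e.\ constant for some vectors $v$, projecting $\Theta$ onto their orthogonal complement preserves both the family and \eqref{e-hyp}. Recall that $A$ is smooth on the interior of its domain \cite[\S2.7]{lehmann}. We write
\[
s_\theta(x)=T(x)-\nabla A(\theta)=\nabla_\theta\log f_\theta(x).
\]

It is convenient to treat many integrands at once. Fix measurable functions $0\le\ell\le r<\infty$, with $\ell$ not a.e.\ zero, such that \eqref{e-hyp} holds with $r^2$ in place of $u^4$. Define the classes of measurable functions
\[
\cB=\{b\mid \ell\le b\le r\},\qquad \cU=\{u\mid u^2\in\cB\}.
\]
The choice $\ell=r=u^2$ covers any single integrand satisfying \eqref{e-hyp}. \emph{Unless we say otherwise, all $O(\cdot)$ and $o(\cdot)$ terms, and the generic positive constant $c$, are uniform over these classes.} We use $|\cdot|$ for Euclidean and operator norms, and $\|Z\|=(\E|Z|^2)^{1/2}$.

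The next lemma is proved in the appendix.

\begin{lm}\label{lm-int}
There is a compact convex neighborhood $\Theta'$ of $\Theta$, inside the interior of the domain of $A$, such that $q=\inf_{\theta\in\Theta'}f_\theta$ satisfies
\[
\int(1+|T|)^j\,\frac{r^{\alpha/2}}{q^{\alpha-1}}\,dx<\infty
\qquad\text{for all } j\ge0,\ \alpha\in\{1,2,3,4\}.
\]
\end{lm}

We use it in two ways. First, a $j$th derivative of $1/f_\theta$ is at most $c(1+|T|)^j/q$. So the functions
\[
M_b(\theta)=\int\frac{b}{f_\theta}\,dx,\qquad 0\le b\le r,
\]
and the conditional means and covariances in \S\ref{s-analysis} can be differentiated under the integral. Their derivatives of each order in the parameters are uniformly bounded. Second, if $X\sim f_\theta$ and $|F|\le c(1+|T|)^2r/(qf_\theta)$, then
\begin{equation}\label{e-ui}
\E |F(X)|^21_{\{|F(X)|>L\}}\le c^2\int(1+|T|)^4\frac{r^2}{q^3}1_{\{c(1+|T|)^2r/q^2>L\}}\,dx\to0
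\end{equation}
as $L\to\infty$. Such variables therefore have uniformly integrable squares.

For $b\in\cB$, let $\theta^b$ minimize $M_b$ over $\Theta$, and put
\[
M_b^\star=M_b(\theta^b),\qquad H_b=\nabla^2M_b(\theta^b),\qquad
S_b=\int\frac{b\,s_{\theta^b}s_{\theta^b}^T}{f_{\theta^b}}\,dx,\qquad B_b=H_b-2S_b .
\]
When $b=u^2$ we drop the subscript, so that $V=M-I^2$. The matrix $B_b$ is the curvature of a second function,
\[
\psi_b(\theta)=\int\frac{b\,f_\theta}{f_{\theta^b}^2}\,dx .
\]

\begin{lm}\label{lm-curv}
There is $\mu>0$ such that $\nabla^2M_b\succeq\mu\,\Id$ on $\Theta$ for all $b\in\cB$. If $\theta^b\in\intr\Theta$, then as $\delta\to0$,
\[
M_b^\star-\psi_b(\theta^b+\delta)=\tfrac12\delta^TB_b\delta+O(|\delta|^3).
\]
\end{lm}

\begin{proof}
Differentiation gives
\begin{equation}\label{e-hess}
\nabla M_b(\theta)=-\int\frac{b\,s_\theta}{f_\theta}\,dx,\qquad
\nabla^2M_b(\theta)=\int\frac{b}{f_\theta}\left(s_\theta s_\theta^T+\nabla^2A(\theta)\right)dx .
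\end{equation}
The Hessian dominates $M_\ell(\theta)\nabla^2A(\theta)$, which is continuous and positive definite on the compact set $\Theta$. For the second claim, the form of $f_\theta$ gives
\[
\psi_b(\theta^b+\delta)=M_b(\theta^b-\delta)\exp\left(2A(\theta^b)-A(\theta^b+\delta)-A(\theta^b-\delta)\right).
\]
Expand both factors, using $\nabla M_b(\theta^b)=0$ and $B_b=2M_b^\star\nabla^2A(\theta^b)-H_b$.
\end{proof}

Some of our statements use one or both of the following conditions:
\begin{align}
&\inf_{b\in\cB}\operatorname{dist}(\theta^b,\reals^p\setminus\Theta)>0,\tag{I}\label{c-I}\\
&M_b^\star-\psi_b(\theta)\ge\mu'|\theta-\theta^b|^2\quad\text{for some $\mu'>0$ and all } b\in\cB,\ \theta\in\Theta.\tag{M}\label{c-M}
\end{align}
For a single integrand, \eqref{c-I} says that $\ts$ is interior. To interpret \eqref{c-M}, note that $M_b^\star-\psi_b(\theta)$ is the derivative at $\lambda=0$ of $\int b/((1-\lambda)f_{\theta^b}+\lambda f_\theta)\,dx$. If it is negative for $b=u^2$, a mixture of two members of the family has variance below $V^\star$, and $V^\star$ is the wrong benchmark for general estimators. Condition \eqref{c-M} excludes this with a quadratic margin. Both conditions are verified for a family of examples in \S\ref{s-examples}.

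\section{The method}\label{s-method}

\paragraph{The iteration.}
We keep two parameters. The first, $\eta_n$, follows stochastic gradient descent and marks where derivatives are estimated. The second, $\theta_n$, minimizes the resulting quadratic model and is used for sampling.

Let $\cG_n=\sigma(X_1,\ldots,X_n)$, let $\Pi$ be Euclidean projection onto $\Theta$, and let a bar denote the average over the indices $1,\ldots,n$. The method may use a \emph{baseline} $b_n$, which is a $\cG_{n-1}$-measurable function with $0\le b_n\le r$. The default is $b_n=0$, which requires no knowledge of $\ell$ or $r$. Given any $C>0$ and $\theta_1=\eta_1\in\Theta$, the iteration is
\begin{align*}
X_n&\sim f_{\theta_n},\\
g_n&=\nabla M_{b_n}(\eta_n)-\frac{u^2(X_n)-b_n(X_n)}{f_{\eta_n}(X_n)f_{\theta_n}(X_n)}\,s_{\eta_n}(X_n),\\
\omega_n&=\frac{u^2(X_n)}{f_{\eta_n}(X_n)f_{\theta_n}(X_n)},\\
\hat H_n&=\frac1n\Big(\Id+\sum_{i=1}^n\omega_i\left(s_{\eta_i}(X_i)s_{\eta_i}(X_i)^T+\nabla^2A(\eta_i)\right)\Big),\\
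\eta_{n+1}&=\Pi(\eta_n-\alpha_ng_n),\qquad \alpha_n=Cn^{-2/3},\\
\theta_{n+1}&=\operatorname*{argmin}_{\theta\in\Theta}\Big(\bar g_n^T\theta+\tfrac12(\theta-\bar\eta_n)^T\hat H_n(\theta-\bar\eta_n)\Big).
\end{align*}
By \eqref{e-hess}, $g_i$ and the $i$th summand of $\hat H_n$ have conditional means $\nabla V(\eta_i)$ and $\nabla^2V(\eta_i)$. With the default baseline, a step takes one evaluation of $u$ and two projections onto $\Theta$, one of them in the metric of $\hat H_n$. The storage is $O(p^2)$.

\paragraph{The corrected estimator.}
To first order, $u(X_i)/f_{\ts}(X_i)$ equals $w_i+(\theta_i-\ts)^Tw_is_{\theta_i}(X_i)$. We add a centered version of the second term to the early samples. It involves two unknowns, $\theta_i-\ts$ and the centering $a(\theta_i)$, where
\[
a(\theta)=\int u\,s_\theta\,dx .
\]
We estimate them from two disjoint later parts of the run.

Let $n\ge6$ and $m=\lfloor n/3\rfloor$, and define
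\[
\hat G(\theta)=-\frac1m\sum_{j=m+1}^{2m}\frac{u^2(X_j)s_\theta(X_j)}{f_\theta(X_j)f_{\theta_j}(X_j)},\qquad
\hat a(\theta)=\frac1m\sum_{j=2m+1}^{3m}w_js_\theta(X_j).
\]
For $2\le i\le m$, let $t=t(i)$ be the largest power of two not exceeding $i$. Put $P_t=\hat H_{t-1}^{-1}$ and $\chi_t=1_{\{\theta_t\in\intr\Theta\}}$. The corrected estimator is
\[
\tilde I_n=\hat I_n+\frac1n\sum_{i=2}^m\hat\beta_i^T\left(w_is_{\theta_i}(X_i)-\hat a(\theta_i)\right),
\qquad
\hat\beta_i=\chi_t\big(\theta_i-\theta_t+P_t\hat G(\theta_t)\big).
\]
The point of this form is that $\hat\beta_i$ is affine in $\hat G$. Although $\hat\beta_i$ uses later samples, its mean given $\cG_m$ depends only on the samples before $X_i$. If $n$ is known in advance, $\tilde I_n$ can be accumulated with $O(p^2\log n)$ storage.

\paragraph{The learned baseline.}
When $\ell$ and $r$ are known, write $u^2=\ell+(r-\ell)z$, with $0\le z\le1$ and $z=0$ where $r=\ell$. The measure $d\nu=\sqrt r\,dx$ is finite by Lemma~\ref{lm-int}. Fix nested finite partitions $\cP_n$ of $\reals^k$ that generate the Borel sets and have $o(n)$ cells. On a cell $E\in\cP_n$, let $\hat z_n$ be the number
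\[
\frac{1}{n\,\nu(E)}\sum_{i=1}^n\frac{1_E(X_i)z(X_i)\sqrt{r(X_i)}}{f_{\theta_i}(X_i)}
\]
clipped to $[0,1]$, or $0$ if $\nu(E)=0$. The learned baseline is $b_1=\ell$ and $b_{n+1}=\ell+(r-\ell)\hat z_n$. It needs growing storage and integrals of known functions, but no further evaluations of $u$.

\section{Analysis}\label{s-analysis}

Under \eqref{e-hyp}, the stochastic gradient may have no moment of order above two. We therefore control rare events by uniform integrability. Call a sequence of random vectors or matrices $Z_n$ \emph{regular} if
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{u\in\cU}\E\, n|Z_n|^21_{\{n|Z_n|^2>L\}}=0 .
\]
Sums of regular sequences are regular. So are sequences dominated in norm by a multiple of a regular one, and sequences with $\|Z_n\|=o(n^{-1/2})$. The next lemma is proved in the appendix.

\begin{lm}\label{lm-reg}
(a) Let $Z_n$ be regular. Then $\|Z_n\|=O(n^{-1/2})$, and $\Prob(|Z_n|>\varepsilon)=o(1/n)$ for each $\varepsilon>0$. If $Y_n$ is bounded and tends to zero in probability, uniformly over $\cU$, then $\|Y_nZ_n\|=o(n^{-1/2})$.

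(b) If $Y_i$ is $\cG_i$-measurable and the $|Y_i|^2$ are uniformly integrable over $i$ and $\cU$, then $\frac1n\sum_{i\le n}(Y_i-\E[Y_i\mid\cG_{i-1}])$ is regular.
\end{lm}

Define
\[
\Sigma[b]=\cov_{X\sim f_{\ts}}\left[\frac{u^2(X)-b(X)}{f_{\ts}^2(X)}\,s_{\ts}(X)\right],
\qquad
\Sigma_n=\frac1n\sum_{i=1}^n\E\,\Sigma[b_i].
\]
These matrices are uniformly bounded. With the default baseline, every $\Sigma_n$ equals $\Sigma=\Sigma[0]$.

\begin{thm}\label{thm-avg}
The unbiased estimator $\hat I_n$ of \S\ref{s-method} satisfies
\[
R_n(\hat I_n)\le\sum_{i=1}^n\frac{\tr(H^{-1}\Sigma_i)}{2i}+o(\log n),
\]
with equality under \eqref{c-I}. In particular, with the default baseline, \eqref{e-main} holds for every integrand satisfying \eqref{e-hyp}.
\end{thm}

\begin{proof}
Write $d_i=\eta_i-\ts$, $\delta_i=\theta_i-\ts$, $\xi_i=g_i-\nabla V(\eta_i)$, and $\Delta_n=\frac1n\sum_{i\le n}|d_i|^2$. By \eqref{e-ui}, the $|g_i|^2$ are uniformly integrable, so $\bar\xi_n$ is regular.

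\emph{The gradient iterates.} We first show that
\begin{equation}\label{e-Delta}
\|\Delta_n\|=o(n^{-1/2}).
\end{equation}
Let $v=\eta_{i+1}-\eta_i$. The projection satisfies $(v+\alpha_ig_i)^Td_{i+1}\le0$, so
\[
|d_{i+1}|^2-|d_i|^2=2v^Td_{i+1}-|v|^2\le-2\alpha_ig_i^Td_i-2\alpha_ig_i^Tv-|v|^2\le-2\alpha_ig_i^Td_i+\alpha_i\rho_i,
\]
where $\rho_i=\min\{\alpha_i|g_i|^2,2D|g_i|\}$. Lemma~\ref{lm-curv} and the optimality of $\ts$ give $\nabla V(\eta_i)^Td_i\ge\mu|d_i|^2$. Divide by $\alpha_i$ and sum by parts. Since $1/\alpha_i-1/\alpha_{i-1}\le\mu$ for all large $i$, we get
\[
\mu n\Delta_n\le c-2\sum_{i=1}^n\xi_i^Td_i+\sum_{i=1}^n\rho_i .
\]
We have $\sum_{i\le n}\E[\rho_i\mid\cG_{i-1}]\le cn^{1/3}$. Taking expectations gives $n\E\Delta_n=O(n^{1/3})$, so the martingale $\sum_{i\le n}\xi_i^Td_i$ has second moment $O(n^{1/3})$. Uniform integrability gives $\E\rho_i^2\to0$, so the martingale $\sum_{i\le n}(\rho_i-\E[\rho_i\mid\cG_{i-1}])$ has second moment $o(n)$. These bounds prove \eqref{e-Delta}.

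\emph{The quadratic model.} Since $\nabla^2V$ is Lipschitz, \eqref{e-ui} and Lemma~\ref{lm-reg} give
\[
|\hat H_n-H|\le|Z_n|+c\sqrt{\Delta_n}
\]
for a regular $Z_n$. With \eqref{e-Delta}, this shows that $\Prob(|\hat H_n-H|>\varepsilon)=o(1/n)$ for each $\varepsilon>0$. In particular, the event $\mathcal E_n=\{|\hat H_n-H|\le\mu/2\}$ has probability $1-o(1/n)$.

The gradient at $\theta$ of the model that defines $\theta_{n+1}$ is
\begin{equation}\label{e-model}
\nabla V(\ts)+\hat H_n(\theta-\ts)+e_n,\qquad e_n=\bar g_n-\nabla V(\ts)-\hat H_n\bar d_n .
\end{equation}
Taylor's theorem gives $\bar g_n=\bar\xi_n+\nabla V(\ts)+H\bar d_n+O(\Delta_n)$. Hence $|e_n-\bar\xi_n|\le c\Delta_n+|Z_n|\sqrt{\Delta_n}$. As $\Delta_n\le D^2$, Lemma~\ref{lm-reg} and \eqref{e-Delta} give
\begin{equation}\label{e-en}
\|e_n-\bar\xi_n\|=o(n^{-1/2}).
\end{equation}

\emph{The sampling parameter.} Let $\delta=\delta_{n+1}$. The optimality condition for $\theta_{n+1}$ gives
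\begin{equation}\label{e-opt}
\nabla V(\ts)^T\delta+\delta^T\hat H_n\delta+e_n^T\delta\le0 .
\end{equation}
The first term is nonnegative, so $|\delta|\le2|e_n|/\mu$ on $\mathcal E_n$. Since $|\delta|\le D$ always, the sequence $\delta_n$ is regular. By \eqref{e-opt} again,
\begin{align*}
V(\theta_{n+1})-V^\star&\le\nabla V(\ts)^T\delta+\tfrac12\delta^TH\delta+c|\delta|^3\\
&\le-e_n^T\delta-\tfrac12\delta^TH\delta+(|\hat H_n-H|+c|\delta|)|\delta|^2\\
&\le\tfrac12e_n^TH^{-1}e_n+(|\hat H_n-H|+c|\delta|)|\delta|^2 .
\end{align*}
On $\mathcal E_n$, the last term has expectation $o(1/n)$ by Lemma~\ref{lm-reg}. Off $\mathcal E_n$, we use that $V$ is bounded. Thus
\begin{equation}\label{e-step}
\E V(\theta_{n+1})-V^\star\le\tfrac12\E\,\bar\xi_n^TH^{-1}\bar\xi_n+o(1/n).
\end{equation}
The conditional covariance of $g_i$ is a Lipschitz function of $(\eta_i,\theta_i)$ that equals $\Sigma[b_i]$ at $(\ts,\ts)$. The averages of $\E|d_i|$ and $\E|\delta_i|$ tend to zero, so $n\E\bar\xi_n\bar\xi_n^T=\Sigma_n+o(1)$. Summing \eqref{e-step} in \eqref{e-excess} proves the inequality.

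Under \eqref{c-I} we have $\nabla V(\ts)=0$, and $\theta_{n+1}$ is interior with probability $1-o(1/n)$. When it is interior, \eqref{e-model} vanishes there, so $H\delta=-e_n-(\hat H_n-H)\delta$. Lemma~\ref{lm-reg} and \eqref{e-en} now give $\|\delta_{n+1}+H^{-1}\bar\xi_n\|=o(n^{-1/2})$. Therefore
\begin{equation}\label{e-cov}
\E\,\delta_{n+1}\delta_{n+1}^T=\frac1nH^{-1}\Sigma_nH^{-1}+o(1/n).
\end{equation}
Equality follows, because $V(\theta_{n+1})-V^\star=\frac12\delta^TH\delta+O(|\delta|^3)$ and $\E|\delta|^3=o(1/n)$.
\end{proof}

The correction replaces the curvature $H$ by $B-2aa^T$, where $a=a(\ts)$.

\begin{thm}\label{thm-corr}
The estimator $\tilde I_n$ is unbiased and $R_n(\tilde I_n)=O(\log n)$. Under \eqref{c-I},
\[
R_n(\tilde I_n)=\sum_{i=1}^n\frac{\tr\left((B-2aa^T)H^{-1}\Sigma_iH^{-1}\right)}{2i}+o(\log n).
\]
\end{thm}

\begin{proof}
We keep the notation of the previous proof. Throughout, $i$ ranges over $2,\ldots,m$ and $t=t(i)$, so $t\le i<2t$.

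\emph{The coefficients.} We have $\hat H_n\succeq(1/n+c\bar\omega_n)\Id$. Each $\omega_j$ is nonnegative, with conditional mean at least $m_0=\min_\Theta M_\ell>0$ and conditional second moment at most a constant $c_0$. Take $\lambda=m_0/2c_0$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E[e^{-\lambda\omega_j}\mid\cG_{j-1}]\le e^{-3\lambda m_0/4}$, and so
\[
\Prob(\bar\omega_n\le m_0/2)\le e^{-n\lambda m_0/4}.
\]
Thus $|P_t|\le t$ always, and $|P_t|\le c$ outside an event of exponentially small probability. It follows that
\begin{equation}\label{e-P}
\E|P_t|^2\le c,\qquad \E|P_t|^21_{\mathcal E_{t-1}^c}=o(1/t).
\end{equation}

Define
\[
\beta_i=\E[\hat\beta_i\mid\cG_m]=\chi_t\left(\delta_i-\delta_t+P_t\nabla V(\theta_t)\right),
\]
which is $\cG_{i-1}$-measurable. When $\chi_t=1$, the model gradient \eqref{e-model} at time $t-1$ vanishes at $\theta_t$. On $\mathcal E_{t-1}$ this gives $\chi_t|\nabla V(\theta_t)|\le c(|\delta_t|+|e_{t-1}|)$, and we also have $|P_t|\le2/\mu$. With \eqref{e-P}, it follows that $\beta_i$ is regular.

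Under \eqref{c-I} we have $\Prob(\chi_t=0)=o(1/t)$. On $\mathcal E_{t-1}\cap\{\chi_t=1\}$ we then have $\beta_i-\delta_i=P_t(H-\hat H_{t-1})\delta_t+O(|\delta_t|^2)$. Lemma~\ref{lm-reg} and \eqref{e-P} give
\begin{equation}\label{e-beta}
\|\beta_i-\delta_i\|=o(i^{-1/2})\qquad\text{under \eqref{c-I}}.
\end{equation}

\emph{Unbiasedness.} The vectors $y_i=w_is_{\theta_i}(X_i)-a(\theta_i)$ are martingale differences with bounded conditional second moments. For each power of two $t$ in $[2,m]$, put $v_t=\chi_tP_t\sum_{i:\,t(i)=t}y_i$. Then $\E[v_t\mid\cG_{t-1}]=0$ and $\|v_t\|\le c\sqrt t$. We can write $n(\tilde I_n-I)=U_0+U_1+U_2-U_3$, where
\begin{align*}
U_0&=\sum_{j=1}^n(w_j-I),&
U_1&=\sum_i\beta_i^Ty_i,\\
U_2&=\sum_tv_t^T\big(\hat G(\theta_t)-\nabla V(\theta_t)\big),&
U_3&=\sum_i\hat\beta_i^T\big(\hat a(\theta_i)-a(\theta_i)\big).
\end{align*}
The terms $U_1$, $U_2$, and $U_3$ are sums of martingale differences over the disjoint time intervals $[2,m]$, $(m,2m]$, and $(2m,3m]$. So they have mean zero and are mutually orthogonal. In particular, $\tilde I_n$ is unbiased.

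\emph{The variance.} Given $\cG_m$, the error of $\hat G(\theta_t)$ has second moment at most $c/m$. The same holds for $\hat a(\theta_i)$ given $\cG_{2m}$. Hence $\|\hat\beta_i\|\le c\,i^{-1/2}$, and
\[
\|U_2\|\le c\sum_t\sqrt{t/m}=O(1),\qquad \|U_3\|\le c\sum_i(im)^{-1/2}=O(1).
\]
For the covariances with $U_0$, define
\[
\gamma(\theta,\theta')=\int\frac{u^2s_\theta}{f_{\theta'}}\,dx-Ia(\theta),\qquad
\gamma'(\theta,\theta')=-\int\frac{u^3s_\theta}{f_\theta f_{\theta'}}\,dx-I\nabla V(\theta).
\]
Both have bounded derivatives by Lemma~\ref{lm-int}. Pairing martingale differences at equal times gives
\begin{align*}
\E U_0U_1&=\sum_i\E\,\beta_i^T\gamma(\theta_i,\theta_i),\\
\E U_0U_2&=\frac1m\sum_{j=m+1}^{2m}\sum_t\E\,v_t^T\gamma'(\theta_t,\theta_j),\\
\E U_0U_3&=\frac1m\sum_{j=2m+1}^{3m}\sum_i\E\,\hat\beta_i^T\gamma(\theta_i,\theta_j).
\end{align*}
In the last two lines $\|\delta_j\|\le c/\sqrt m$. By the Cauchy--Schwarz inequality, replacing $\theta_j$ by $\ts$ changes each of them by $O(1)$. After this replacement the second line vanishes, since $\E[v_t\mid\cG_{t-1}]=0$. In the third, conditioning on $\cG_m$ turns $\hat\beta_i$ into $\beta_i$. Finally,
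\[
\gamma(\theta_i,\theta_i)-\gamma(\theta_i,\ts)=-S\delta_i+O(|\delta_i|^2),\qquad
\cov[y_i\mid\cG_{i-1}]=S-aa^T+O(|\delta_i|).
\]
Lemma~\ref{lm-reg} gives $\E(|\beta_i||\delta_i|^2+|\beta_i|^2|\delta_i|)=o(1/i)$. Collecting terms,
\[
R_n(\tilde I_n)=R_n(\hat I_n)+\sum_i\E\left[\beta_i^T(S-aa^T)\beta_i-2\beta_i^TS\delta_i\right]+o(\log n).
\]
This is $O(\log n)$ because $\beta_i$ and $\delta_i$ are regular. Under \eqref{c-I}, the $i$th summand is $-\E\,\delta_i^T(S+aa^T)\delta_i+o(1/i)$ by \eqref{e-beta}. The theorem follows from \eqref{e-cov}, Theorem~\ref{thm-avg}, and $\sum_{m\le j\le n}1/j=O(1)$.
\end{proof}

With the default baseline and interior $\ts$, the coefficient of $\log n$ in Theorem~\ref{thm-corr} is
\[
\kappa-\tr\left((S+aa^T)H^{-1}\Sigma H^{-1}\right).
\]
It is strictly less than $\kappa$ unless $\Sigma=0$. Indeed, equality forces $SH^{-1}\Sigma=0$. The null space of $S$ is contained in that of $\Sigma$, so this gives $\Sigma H^{-1}\Sigma=0$.

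We now ask what any method can achieve. A \emph{method} chooses each $\theta_i\in\Theta$ as a measurable function of a random seed and the earlier observations. It then observes $X_i\sim f_{\theta_i}$ and $u(X_i)$. After $n$ steps it reports a measurable function $J$ of all it has seen. It may depend on $n$, $\ell$, and $r$.

A method is \emph{unbiased} if $\E J=\int u\,dx$ for every $u\in\cU$. It is \emph{averaging} if $J=\sum_i\lambda_iw_i$, where the weights are nonnegative, always sum to one, and $\lambda_i$ is fixed before $X_i$ is drawn. Averaging methods are unbiased. Define
\[
\Omega_b=\int(r-b)(b-\ell)\,\frac{s_{\theta^b}s_{\theta^b}^T}{f_{\theta^b}^3}\,dx
\]
and
\[
\kavg=\sup_{b\in\cB}\frac12\tr\left(H_b^{-1}\Omega_b\right),\qquad
\kunb=\sup_{b\in\cB}\frac12\tr\left(B_bH_b^{-1}\Omega_bH_b^{-1}\right).
\]

\begin{thm}\label{thm-minimax}
Under \eqref{c-I},
\[
\lim_{n\to\infty}\ \inf_{J\ \mathrm{averaging}}\ \sup_{u\in\cU}\frac{R_n(J)}{\log n}=\kavg .
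\]
Under \eqref{c-I} and \eqref{c-M},
\[
\lim_{n\to\infty}\ \inf_{J\ \mathrm{unbiased}}\ \sup_{u\in\cU}\frac{R_n(J)}{\log n}=\kunb .
\]
With the learned baseline, $\hat I_n$ attains the first limit and $\tilde I_n$ attains the second. With this baseline we also have $R_n(\hat I_n)/\log n\to0$ for each fixed $u\in\cU$, even without \eqref{c-I}.
\end{thm}

The last claim is consistent with the first because the worst integrand changes with $n$.

For the lower bounds, we use the fact that a rapidly oscillating integrand looks like noise. In a \emph{noisy experiment}, the method receives $Y_i=y(X_i,\Upsilon_i)$ in place of $u(X_i)$. Here the $\Upsilon_i$ are independent uniform variables, and $y$ is measurable with $\ell(x)\le y(x,\cdot)^2\le r(x)$. The next lemma is proved in the appendix.

\begin{lm}\label{lm-noise}
Suppose an unbiased method has $R_n(J)\le R<\infty$ for all $u\in\cU$. Given a noisy experiment, put $b(x)=\E\,y(x,\Upsilon)^2$ and $I_y=\int\E\,y(x,\Upsilon)\,dx$. In that experiment,
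\[
\E J=I_y,\qquad n^2\var(J)-n(M_b^\star-I_y^2)\le R .
\]
\end{lm}

\begin{proof}[Proof of Theorem~\ref{thm-minimax}]
We treat the two limits together. Let $Q_b=H_b$ and $\kappa_Q=\kavg$ in the averaging case, and let $Q_b=B_b$ and $\kappa_Q=\kunb$ in the unbiased case. In both cases $Q_b\succ0$, by Lemma~\ref{lm-curv} and, for $B_b$, condition \eqref{c-M}.

\emph{Upper bounds.} Let $z_n$ be the $\nu$-average of $z$ on each cell of $\cP_n$. The summands that define $\hat z_n$ on a cell $E$ have conditional mean $\int_Ez\,d\nu$ and conditional second moment at most $\int_Er/q\,dx$. Since there are $o(n)$ cells,
\[
\E\int|\hat z_n-z_n|\,d\nu\le\sum_{E\in\cP_n}\Big(\frac1n\int_E\frac rq\,dx\Big)^{1/2}=o(1).
\]
The matrices $W_\theta=(r-\ell)^2s_\theta s_\theta^T/f_\theta^3$ are dominated by one integrable function that vanishes where $r=0$. Hence
\begin{equation}\label{e-base}
\E\,\Sigma[b_{n+1}]\preceq\E\int(z-\hat z_n)^2W_{\ts}\,dx=\int(z-z_n)^2W_{\ts}\,dx+o(1).
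\end{equation}
For fixed $u$, martingale convergence gives $z_n\to z$ in $L^1(\nu)$. Then $\Sigma_n\to0$, and the last claim follows from Theorem~\ref{thm-avg}.

For a uniform bound, note that averaging over the cells of $\cP_n$ is a contraction of $L^1(\nu)$ that converges strongly to the identity. It therefore converges uniformly on any compact set $\mathcal K\subseteq L^1(\nu)$. Since $z-z_n$ has mean zero on each cell,
\begin{equation}\label{e-weak}
\int(z-z_n)\,\sigma F\,d\nu\to0
\end{equation}
uniformly over $z$, over $F\in\mathcal K$, and over $\cP_n$-measurable $\sigma$ with $|\sigma|\le1$. Let $\mathcal K$ consist of the entries of $W_\theta/\sqrt r$ and of $(r-\ell)\nabla_\theta^j(1/f_\theta)/\sqrt r$, for $j\le2$ and $\theta\in\Theta$. This set is compact by Lemma~\ref{lm-int} and dominated convergence.

Put $b=\ell+(r-\ell)z_n\in\cB$. By \eqref{e-weak}, $M_b-M$ and its first two derivatives tend to zero uniformly on $\Theta$. By strong convexity, $\theta^b-\ts$, $H_b-H$, and $B_b-B$ are all $o(1)$. Since $z^2\le z$, we have
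\[
(z-z_n)^2\le z_n(1-z_n)+(z-z_n)(1-2z_n).
\]
So \eqref{e-base} and \eqref{e-weak} give $\E\,\Sigma[b_{n+1}]\preceq\Omega_b+o(1)\Id$. With $Q=Q_{u^2}$, it follows that
\[
\tfrac12\tr\left(QH^{-1}\Sigma_nH^{-1}\right)\le\kappa_Q+o(1).
\]
Theorems~\ref{thm-avg} and~\ref{thm-corr} now give the upper bounds, since the term $-2aa^T$ can only lower the excess.

\emph{From variance to parameter error.} Take a method of the relevant kind, and let $R$ be its largest excess over $\cU$. We may assume $R\le(\kappa_Q+1)\log n$. Write $b\in\cB$ as $b=\ell+(r-\ell)\zeta$, with $\zeta=0$ where $r=\ell$. Consider the noisy experiment in which $Y_i^2=r(X_i)$ with probability $\zeta(X_i)$, $Y_i^2=\ell(X_i)$ otherwise, and $Y_i$ has an independent fair sign. Here $I_y=0$. We claim that in this experiment
\begin{equation}\label{e-loss}
R\ge\sum_{i=1}^n\E\,\cL_b(\theta_i),\qquad
\cL_b(\theta)=
\begin{cases}
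M_b^\star-(M_b^\star)^2/M_b(\theta)&\text{(averaging case)},\\
M_b^\star-\psi_b(\theta)&\text{(unbiased case)}.
\end{cases}
\end{equation}

For an averaging method, $\var(J)=\sum_i\E\lambda_i^2M_b(\theta_i)$, and
\[
n^2\lambda_i^2M_b(\theta_i)\ge2n\lambda_iM_b^\star-(M_b^\star)^2/M_b(\theta_i).
\]
Summing and applying Lemma~\ref{lm-noise} gives \eqref{e-loss}.

For a general unbiased method, let $\Phi(x,y)$ be $y/f_{\theta^b}(x)$ clipped to $[-L,L]$. It is odd in $y$. So multiplying the conditional law of $Y$ given $X=x$ by $1+\tau\Phi(x,Y)$, with $|\tau|<1/L$, gives another noisy experiment. Applying Lemma~\ref{lm-noise} to it, we get
\[
\E\Big[J\prod_{i=1}^n\big(1+\tau\Phi(X_i,Y_i)\big)\Big]=\tau\int\E[Y\Phi(x,Y)\mid X=x]\,dx .
\]
Let $N=\sum_i\Phi(X_i,Y_i)$. Comparing coefficients of $\tau$ shows that $\E JN$ equals the integral on the right, which increases to $M_b^\star$ as $L\to\infty$. The terms of $N$ are martingale differences, so $\E N^2\le\sum_i\E\psi_b(\theta_i)$. Expanding $\E(nJ-N)^2\ge0$ and letting $L\to\infty$ gives
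\[
n^2\var(J)\ge2nM_b^\star-\sum_{i=1}^n\E\,\psi_b(\theta_i).
\]
With Lemma~\ref{lm-noise}, this proves \eqref{e-loss}.

In both cases, Lemma~\ref{lm-curv} and our conditions give, uniformly in $b$,
\begin{equation}\label{e-quad}
\cL_b(\theta)\ge c|\theta-\theta^b|^2\ \text{ on }\Theta,\qquad
\cL_b(\theta^b+\delta)=\tfrac12\delta^TQ_b\delta+O(|\delta|^3)\ \text{ as }\delta\to0 .
\end{equation}

\emph{A hard submodel.} Fix $b$ and $L>0$. From here on, constants may depend on both. Let $F=(r-\ell)s_{\theta^b}/f_{\theta^b}^2$ where this vector has norm at most $L$, and let $F=0$ elsewhere. Then
\[
\Omega^L=\int\zeta(1-\zeta)FF^Tf_{\theta^b}\,dx\ \to\ \Omega_b\qquad\text{as }L\to\infty .
\]
For $\tau\in\reals^p$ with $|\tau|\le1/(2L)$, put
\[
\zeta_\tau=\zeta+\zeta(1-\zeta)\tau^TF,\qquad b_\tau=\ell+(r-\ell)\zeta_\tau\in\cB,\qquad \vartheta(\tau)=\theta^{b_\tau}.
\]
By \eqref{c-I} we have $\nabla M_{b_\tau}(\vartheta(\tau))=0$. The implicit function theorem and \eqref{e-hess} show that $\vartheta$ is smooth, with Jacobian $\vartheta'(0)=H_b^{-1}\Omega^L$.

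In the experiment for $b_\tau$, one observation has likelihood ratio
\[
1+\tau^TF(X)\big(1_{\{Y^2=r(X)\}}-\zeta(X)\big)\in[1/2,3/2]
\]
with respect to $\tau=0$. When $X\sim f_\theta$, its Fisher information is therefore $\Omega^L+O(|\tau|+|\theta-\theta^b|)$.

Now draw $\tau$ from a smooth density $\pi$ with finite Fisher information, supported in $\{|\tau|\le\rho\}$ for a small $\rho$. Expectations below include $\tau$. Let $\Lambda_i$ be the gradient in $\tau$ of the logarithm of the product of $\pi(\tau)$ and the likelihood of the first $i$ observations. The rule for choosing the $\theta_j$ does not involve $\tau$. So $\Lambda_i$ is $\nabla\log\pi(\tau)$ plus the $i$ one-step scores, which are martingale differences given $\tau$.

By \eqref{e-loss} and \eqref{e-quad}, $\sum_{j\le n}\E|\theta_j-\vartheta(\tau)|^2=O(\log n)$. Hence
\[
\frac1i\sum_{j\le i}\E|\theta_j-\theta^b|=O\big(\rho+\sqrt{(\log n)/i}\,\big).
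\]
For fixed $\pi$, and uniformly over $\log^2n\le i<n$ and over methods, we obtain
\begin{equation}\label{e-info}
\frac1i\E\,\Lambda_i\Lambda_i^T=\Omega^L+O(\rho)+o(1).
\end{equation}

\emph{The van Trees argument.} Write $|v|_Q^2=v^TQ_bv$. Take the smallest closed $|\cdot|_Q$-ball centered at $\theta^b$ that contains every $\vartheta(\tau)$ with $|\tau|\le\rho$. Its radius is $O(\rho)$. Let $\tilde\theta_i$ be the projection of $\theta_i$ onto this ball in the same norm. For any $\varepsilon\in(0,1)$ and all sufficiently small $\rho$,
\begin{equation}\label{e-local}
\cL_{b_\tau}(\theta_i)\ge\frac{1-\varepsilon}{2}\,|\tilde\theta_i-\vartheta(\tau)|_Q^2 .
\end{equation}
To see this, suppose first that $\theta_i$ is within a small distance of $\vartheta(\tau)$, chosen in terms of $\varepsilon$ but not $\rho$. Then \eqref{e-local} follows from the expansion in \eqref{e-quad}, the continuity of $Q_{b_\tau}$ in $\tau$, and the nonexpansiveness of the projection. Otherwise the left side is bounded below by a positive constant independent of $\rho$, while the right side is $O(\rho^2)$.

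The statistic $\tilde\theta_{i+1}$ is bounded and depends only on the seed and the first $i$ observations. Integration by parts in $\tau$ gives
\[
\E\,(\tilde\theta_{i+1}-\vartheta(\tau))\Lambda_i^T=\E\,\vartheta'(\tau)=H_b^{-1}\Omega^L+O(\rho).
\]
Expanding $\E|\tilde\theta_{i+1}-\vartheta(\tau)-H_b^{-1}\Lambda_i/i|_Q^2\ge0$ and using \eqref{e-info}, we get
\[
\E|\tilde\theta_{i+1}-\vartheta(\tau)|_Q^2\ge\frac1i\left(\tr(Q_bH_b^{-1}\Omega^LH_b^{-1})-O(\rho)-o(1)\right)
\]
for $\log^2n\le i<n$. The sum of $1/i$ over this range is $(1-o(1))\log n$. By \eqref{e-loss} and \eqref{e-local},
\[
\frac{R}{\log n}\ge\frac{1-\varepsilon}{2}\tr(Q_bH_b^{-1}\Omega^LH_b^{-1})-O(\rho)-o(1).
\]
Let $n\to\infty$, $\rho\to0$, $\varepsilon\to0$, and $L\to\infty$, in this order, and take the supremum over $b$.
\end{proof}

\section{Examples}\label{s-examples}

\paragraph{A family that contains the ideal density.}
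Suppose $u=If_{\ts}$, with $\ts$ interior, and use the default baseline. Then
\[
V^\star=0,\qquad a=0,\qquad S=I^2\nabla^2A(\ts),\qquad H=2S,\qquad \Sigma=I^2S,
\]
and so $B=0$. For every exponential family satisfying \eqref{e-hyp}, Theorems~\ref{thm-avg} and~\ref{thm-corr} give
\[
\var(\hat I_n)=\Big(\frac{pI^2}{4}+o(1)\Big)\frac{\log n}{n^2},\qquad
\var(\tilde I_n)=o\Big(\frac{\log n}{n^2}\Big).
\]

\paragraph{Gaussian shifts.}
Let $f_\theta$ be the $\mathcal N(\theta,\Id)$ density, and let $\Theta$ contain the unit ball. Suppose $r$ is bounded and vanishes outside the ball $\{|x|\le\varrho\}$, where $\varrho<1$.

By \eqref{e-hess}, the unconstrained minimizer of $M_b$ is the mean of a distribution on this ball. So it equals $\theta^b$, and \eqref{c-I} holds. If $X$ has density $b/(M_b^\star f_{\theta^b})$, then $\E X=\theta^b$, and Hoeffding's lemma gives
\[
\frac{\psi_b(\theta^b+\delta)}{M_b^\star}=\E\,e^{\delta^T(X-\theta^b)-|\delta|^2/2}\le e^{-(1-\varrho^2)|\delta|^2/2}.
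\]
So \eqref{c-M} holds as well.

If $\ell<r$ on a set of positive measure, then $\Omega_b\ne0$ for $b=(\ell+r)/2$. Also $S_b\succeq c\,\Id$, because $b\ge\ell$, and so $B_b\preceq(1-c')H_b$ for some $c'>0$. Therefore
\[
0<\kunb<\kavg .
\]
On these classes no unbiased method avoids the logarithm, and no averaging method has the best constant.

For explicit values, take $f=f_0$. Let $\phi^2$ lie between $1-\varepsilon$ and $1+\varepsilon$ on the ball of radius $\varrho$ and vanish outside it. Let $P$ be the standard normal probability of the ball, and let $v$ be the variance of one coordinate conditioned on the ball. At $b=(\ell+r)/2$, which maximizes $(r-b)(b-\ell)$ pointwise,
\[
H_b=P(1+v)\Id,\qquad B_b=P(1-v)\Id,\qquad \Omega_b=\varepsilon^2Pv\,\Id .
\]
Over $\cB$, the quantities $\theta^b$, $H_b$, and $B_b$ vary by $O(\varepsilon)$. Hence, as $\varepsilon\to0$,
\[
\kavg\sim\frac{\varepsilon^2p\,v}{2(1+v)},\qquad
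\kunb\sim\frac{\varepsilon^2p\,v(1-v)}{2(1+v)^2}.
\]

\section{Remarks and related work}

The setting, the convexity of $V$, and the use of \eqref{e-excess} to bound the variance come from Ryu and Boyd \cite{ryu}. They asked whether unequal weights on the $w_i$ can do better than equal ones, a question studied under a power-law model of the variances in \cite{owen2019}. Theorem~\ref{thm-minimax} gives a minimax answer at order $\log n/n^2$. Scalar weights fixed before each draw gain nothing, while weights that depend on the sample point and on later samples do gain.

Akyildiz and M\'iguez \cite{akyildiz} treat self-normalized estimators in the same convex setting, with an optimization error of order $t^{-1/2}$ after $t$ stochastic steps. Perello and Akyildiz \cite{perello} study Adam and AdaGrad updates. Central limit theorems with the optimal variance hold in much greater generality \cite{lapeyre,delyon}, but they do not identify the second-order term.

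The order $\log n$ by itself is within reach of known tools. Given Lemma~\ref{lm-curv}, the step size $1/(\mu n)$ and the argument of Hazan, Agarwal, and Kale \cite{hazan} bound the excess by $G^2(1+\log n)/(2\mu)$. That bound requires knowledge of $\mu$ and involves worst-case constants over $\Theta$. Logarithmic regret is also known for the related problem of Neyman allocation \cite{neopane}. To our knowledge, the expansions in Theorems~\ref{thm-avg} and~\ref{thm-corr}, the unbiased correction, and the minimax constants are new.

Several ingredients are borrowed. Lai and Robbins \cite{lai} showed that efficient stochastic approximation can have a cumulative squared error of order $\log n$. Averaging slowly stepped iterates is the method of Ruppert and of Polyak and Juditsky \cite{polyak}, and Newton steps from averaged iterates appear in \cite{bach}. Revising old weights is the idea behind multiple importance sampling \cite{veach,owen2000} and its adaptive version \cite{cornuet}, which loses the martingale structure that ensures unbiasedness. Our correction can be viewed as a linearized revision that keeps this structure. The learned baseline is a growing set of control variates, as in \cite{portier}, applied to the gradient. Randomizing an integrand on small cells goes back to Bakhvalov \cite{bakhvalov}. The last step of our lower bound follows the proof of the van Trees inequality \cite{gill}, which has been used for regret bounds in pricing and control \cite{keskin,gradina}.

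Our results have some limits. Unlike the bound of \cite{ryu}, ours are asymptotic, and we give no explicit bound on the $o(\log n)$ terms. When $\ts$ lies on the boundary, we prove only upper bounds. Like the bound of \cite{ryu}, the class $\cU$ takes no account of the sign of $u$, and our lower bounds use this freedom. They say nothing about biased estimators, or about classes of smooth or nonnegative integrands.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm-int}]
Let $\mathcal O$ be the interior of $\{\theta\mid A(\theta)<\infty,\ \int r^2/f_\theta^3\,dx<\infty\}$. Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighborhood of $\Theta$ lies in $\mathcal O$. Cover this neighborhood by finitely many closed cubes contained in $\mathcal O$, and let $\mathcal V$ be the set of their vertices. Let $\Theta'$ be the closed $\varepsilon$-neighborhood of $\Theta$.

For $\theta\in\Theta'$, the point $\theta-\varepsilon T(x)/|T(x)|$ lies in one of the cubes. Hence
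\[
\varepsilon|T(x)|-\theta^TT(x)\le\max_{v\in\mathcal V}\left(-v^TT(x)\right),
\]
and this also holds when $T(x)=0$. Since $A$ is bounded on $\Theta'\cup\mathcal V$, we get
\[
\frac{e^{\varepsilon|T|}}{q}\le c\max_{v\in\mathcal V}\frac1{f_v}.
\]
Cubing, multiplying by $r^2$, and integrating proves the case $\alpha=4$ for every $j$. The other cases follow from H\"older's inequality for the finite measure $q\,dx$, since $r^{\alpha/2}/q^{\alpha-1}=(\sqrt r/q)^\alpha q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-reg}]
For (a), the first claim is immediate from the definition. The second follows from
\[
n\varepsilon^2\,\Prob(|Z_n|>\varepsilon)\le\E\,n|Z_n|^21_{\{n|Z_n|^2>n\varepsilon^2\}} .
\]
For the third, use
\[
n\E|Y_nZ_n|^2\le L\,\E|Y_n|^2+c\,\E\,n|Z_n|^21_{\{n|Z_n|^2>L\}},
\]
and let $n\to\infty$ and then $L\to\infty$.

For (b), split $Y_i$ according to whether $|Y_i|\le K$, and center each part conditionally. This writes the average as $Z_n=Z_n'+Z_n''$. Burkholder's inequality gives $\E\,n^2|Z_n'|^4\le cK^4$, so $Z_n'$ is regular. Orthogonality gives
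\[
n\E|Z_n''|^2\le c\sup_{i,u}\E|Y_i|^21_{\{|Y_i|>K\}},
\]
which tends to zero as $K\to\infty$. The claim follows from
\[
n|Z_n|^21_{\{n|Z_n|^2>L\}}\le4n|Z_n'|^21_{\{4n|Z_n'|^2>L\}}+4n|Z_n''|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-noise}]
Keep $n$ fixed. Partition $\reals^k$ into cubes $E$ of side $2^{-j}$, give each cube an independent uniform variable $\Upsilon_E$, and set $u_j(x)=y(x,\Upsilon_E)$ for $x\in E$. Every realization of $u_j$ belongs to $\cU$. Its integral $I_j$ has mean $I_y$, and
\[
\var(I_j)\le\sum_E\nu(E)^2\le\nu(\reals^k)\sup_E\nu(E)\to0\qquad\text{as }j\to\infty .
\]
Moreover, $\E\min_\Theta M_{u_j^2}\le\E M_{u_j^2}(\theta^b)=M_b^\star$. Let $J_j$ be the output of the method on $u_j$. Averaging the hypotheses over $u_j$ gives
\begin{equation}\label{e-second}
\E J_j=I_y,\qquad \E J_j^2\le\Big(1-\frac1n\Big)\E I_j^2+\frac{M_b^\star}{n}+\frac{R}{n^2}.
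\end{equation}

The run on $u_j$ can be coupled with the noisy experiment so that they agree until two samples fall in the same cube. This event has probability at most $n^2\sup_{\theta,E}\int_Ef_\theta\,dx$. The bound tends to zero, because $\{f_\theta\mid\theta\in\Theta\}$ is compact in $L^1$. So the law of $J_j$ converges in total variation to the law of $J$ in the noisy experiment.

By \eqref{e-second} the $J_j$ are bounded in $L^2$, so their means converge and $\E J=I_y$. Also $\E J^2\le\liminf_j\E J_j^2$. Together with \eqref{e-second} and $\E I_j^2\to I_y^2$, this gives the variance bound.
\end{proof}

\end{document}
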